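# Weakly Ordered Subgraph Aggregation Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordered subgraph aggregation networks ($k$-OSANs) mark each $k$-tuple of vertices, run message passing on the marked graph, and pool the results. Their expressive power is known to grow strictly with $k$. However, raising $k$ increases two resources at once: the number of marks, and the number of tags that tell the marks apart. Here, we separate the two. First, we extend the hierarchy theorem to arbitrary ways of sharing tags, and determine exactly when one scheme captures another without using more marks. In particular, order strictly increases expressive power for every $k\ge2$. Second, we show that order can be traded for size. With $L$ tags, the number of marks needed to capture $k$-OSANs on all graphs lies between $k+\lfloor k/(L+1)\rfloor$ and $k+O(k\log(2L)/\sqrt L)$. Hence, unordered multisets of $O(k)$ vertices suffice, and $(1+o(1))k$ marks suffice if and only if the number of tags tends to infinity.

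## 1 Introduction

Message-passing graph neural networks (GNNs) distinguish no more graphs than the 1-dimensional Weisfeiler–Leman algorithm (1-WL) [Morris et al., 2019, Xu et al., 2019]. Subgraph-enhanced GNNs get past this limit by processing many marked copies of the input. Qian et al. [2022] unified a large part of these architectures as $k$-OSANs, which mark ordered $k$-tuples. Their main theorem states that $(k+1)$-OSANs are strictly more expressive than $k$-OSANs.

That theorem does not say what the order contributes. Ordered marks clearly simulate unordered ones, but we know of no earlier proof that they are stronger. Conversely, the obvious way of encoding order, repeating the $i$th vertex $i$ times, takes $k(k+1)/2$ marks. The question also concerns existing architectures: marked GNNs [Papp and Wattenhofer, 2022] and most of the experiments of Qian et al. use unordered marks.

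**Present work** We consider $\lambda$-OSANs for a *pattern* $\lambda=(\lambda_1,\dots,\lambda_L)$, in which $\lambda_j$ marks share the tag $j$. Concretely,

- we show that a pattern $\mu$ with at most as many marks as $\lambda$ captures $\lambda$ if and only if $\mu$ refines $\lambda$. The separation of Qian et al. is the case $\lambda=(1^{k+1})$, $\mu=(1^k)$.
- We show that capturing $k$-OSANs with $L$ tags takes at least $\lfloor k/(L+1)\rfloor$ additional marks.
- We show that $O(k\log(2L)/\sqrt L)$ additional marks suffice, independently of the size of the graphs. For a single tag, this reduces the quadratic cost of encoding order to a linear one.

### 1.1 Related work

**Hierarchies of subgraph-enhanced GNNs** Zhang et al. [2023] classified architectures with one mark and showed that the order of pooling matters. Zhou et al. [2023] ran higher-dimensional WL on marked graphs and obtained a hierarchy that is strict in both parameters. Zhang et al. [2024] proved that networks with $k$ ordered marks count homomorphisms from the graphs that become forests after deleting $k$ vertices. Neuen and Seppelt [2026] showed that the disjoint unions of these graphs form a homomorphism distinguishing closed class. Raßmann et al. [2024] determined the relative power of counting logics in which some variables cannot be requantified. In all of these results, every mark has its own name.

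**Shared labels** Papp and Wattenhofer [2022] compared unordered marking with vertex deletion and other GNN extensions. Wang et al. [2025] studied labelings of a given target set or poset of vertices. Nerem et al. [2026] related the number of random colors, placed on all vertices, to the number of trials needed. We instead bound the number of marks and pool over all their placements.

**Techniques** Our separating graphs build on the parity gadgets of Cai et al. [1992]. Routing a twist around a designated vertex follows the separation proof of Qian et al. [2022], which uses the graphs of Fürer [2001]. Our upper bound borrows the notion of a support from choiceless computation and symmetric circuits [Blass et al., 1999, Anderson and Dawar, 2017]. It also uses the familiar fact that backpropagation through message passing is again message passing.

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$. Graphs are finite, simple, undirected, and vertex-labeled, and $A$ denotes the adjacency matrix.

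**The 1-WL** Starting from the labels, 1-WL repeatedly replaces the color of each vertex by the pair of that color and the multiset of its neighbors' colors. We keep colors as nested multisets, so they are comparable across graphs. The *stable color* of a vertex is the sequence of its colors in all iterations. The *histogram* of a graph is the multiset of its stable colors. The *type* of a pointed graph $(G,v)$ consists of the stable color of $v$ and the histogram of $G$. We use two standard facts.

- **(F1)** If we relabel the vertices by a fixed function of their stable colors, the new stable colors are a fixed function of the old ones.
- **(F2)** Real-valued functions of the stable color are closed under sums, pointwise products, and multiplication by $A$.

**Patterns** A *pattern* is a nonempty list $\lambda=(\lambda_1,\dots,\lambda_L)$ of positive integers, its *parts*, whose order is immaterial. Its *size* is $|\lambda|=\sum_j\lambda_j$. We write $(1^k)$ for $k$ parts equal to one. A pattern $\mu$ *refines* $\lambda$ if the parts of $\mu$ can be grouped so that the sums of the groups are the parts of $\lambda$.

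## 3 Weakly ordered subgraph Weisfeiler–Leman and MPNNs

### 3.1 Weakly ordered subgraph WL

Let $\lambda$ be a pattern of size $k$. Give the first $\lambda_1$ positions of a $k$-tuple the *tag* 1, the next $\lambda_2$ positions the tag 2, and so on. For $\mathbf u\in V(G)^k$, the marked graph $G_{\mathbf u}$ extends the label of each vertex $w$ by recording, for every tag, at how many positions with that tag $w$ occurs. Put
$$P_\lambda(G,v)=\{\!\!\{\text{type of }(G_{\mathbf u},v)\mid \mathbf u\in V(G)^k\}\!\!\}.$$

The *$\lambda$-OSWL* represents $G$ by the multiset of all $P_\lambda(G,v)$. The *vertex-subgraph $\lambda$-OSWL* represents $G$ by the multiset of the histograms of all $G_{\mathbf u}$. The first representation determines the second.

For $\lambda=(1^k)$, these are the two versions of $k$-OSWL of Qian et al. [2022], with both local and global aggregation allowed. The atomic types they start from are recovered in the first iterations. For $\lambda=(k)$, the marks form an unordered multiset.

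### 3.2 Weakly ordered subgraph MPNNs

A *$\lambda$-OSAN* runs a message-passing network on every $G_{\mathbf u}$ and pools in either of the two orders above. Its features are functions of the corresponding colors, and injective update and aggregation functions retain these colors. So, as in Proposition 1 of Qian et al. [2022], $\lambda$-OSANs have the distinguishing power of $\lambda$-OSWL. We work with the latter.

**Expressive power of $\lambda$-OSANs** We say that $\mu$ *captures* $\lambda$ if $\mu$-OSWL distinguishes all graphs that $\lambda$-OSWL distinguishes. All results below also hold for the vertex-subgraph versions, and for distinguishing vertices by $P_\lambda$.

The first result settles all comparisons in which no marks are added.

**Theorem 1.** *Let $|\mu|\le|\lambda|$. Then $\mu$ captures $\lambda$ if and only if $\mu$ refines $\lambda$.*

Thus level $k$ of the hierarchy splits into one class for each integer partition of $k$, ordered by refinement. The pattern $(1^{k+1})$ captures $(1^k)$ through the tuples whose last two entries coincide, so we recover and sharpen the theorem of Qian et al.

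**Corollary 2.** *For all $k\ge1$, $(k+1)$-OSANs are strictly more expressive than $k$-OSANs, and $k$-OSANs do not even capture $k+1$ unordered marks. Moreover, $k$-OSANs are strictly more expressive than $\mu$-OSANs for every other pattern $\mu$ of size $k$.*

We next allow additional marks. Let $m(k,L)$ be the least size of a pattern with at most $L$ parts that captures $(1^k)$.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $k,L\ge1$,*
$$k+\Bigl\lfloor\frac{k}{L+1}\Bigr\rfloor\;\le\; m(k,L)\;\le\; k+Ck\,\frac{\log(2L)}{\sqrt L}.$$

The following consequences are immediate.

**Corollary 4.**

1. *The number of unordered marks needed to capture $k$-OSANs is at least $\lfloor3k/2\rfloor$ and at most $O(k)$.*
2. *For $0<\varepsilon\le1$, some pattern with at most $(1+\varepsilon)k$ marks and $O(\varepsilon^{-2}\log^2(2/\varepsilon))$ tags captures $k$-OSANs.*
3. *As $k\to\infty$, we have $m(k,L(k))=(1+o(1))k$ if and only if $L(k)\to\infty$.*

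## 4 Trading order for size

We outline the proofs here and give them in full in the appendices.

**Why order helps** We spread one parity bit over two kinds of gadgets. A *lock* hides the bit unless it contains a mark. A *detector* hides the bit unless the marks in a block of locks have sufficiently different tags. Each block therefore needs either the right tags or an additional mark.

**Why few additional marks suffice** Suppose that $r$ ordered marks distinguish two graphs. If every vertex color depends asymmetrically on only a few marks, then most marks can be merged into groups, provided each group keeps some individually tagged representatives. We show that the difference in counts between the two graphs survives this merging.

Otherwise, the color of some vertex $w$ depends on many marks. We then mark $w$ as well, and message passing from $w$ tells many marks apart without individual tags. Combining the two cases removes the individual tags from a constant fraction of the marks, at the price of few new marks. Iterating gives a geometric series.

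## 5 Conclusion

We extended the hierarchy of $k$-OSANs to marks that share tags. With exactly $k$ marks, no two tags can be merged without losing expressive power. With $(1+\varepsilon)k$ marks, a number of tags independent of $k$ is enough.

Our bounds show that the relative overhead decays polynomially in $L$, but they leave the exponent open between $1/2$ and $1$. The constant $C$ is large, and the results give no saving in running time. Finally, the upper bound uses the multiplicities of repeated vertices. We do not know whether it holds for sets of marks.

## References

M. Anderson and A. Dawar. On symmetric circuits and fixed-point logics. *Theory of Computing Systems*, 2017.

A. Blass, Y. Gurevich, and S. Shelah. Choiceless polynomial time. *Annals of Pure and Applied Logic*, 1999.

J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

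M. Fürer. Weisfeiler-Lehman refinement requires at least a linear number of iterations. *ICALP*, 2001.

C. Morris, M. Ritzert, M. Fey, W. L. Hamilton, J. E. Lenssen, G. Rattan, and M. Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.

R. R. Nerem, M. Black, A. Vasileiou, C. Morris, and Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.

D. Neuen and T. Seppelt. Distinguishing graphs by counting homomorphisms from sparse graphs. arXiv:2601.18602, 2026.

P. A. Papp and R. Wattenhofer. A theoretical comparison of graph neural network extensions. arXiv:2201.12884, 2022.

C. Qian, G. Rattan, F. Geerts, C. Morris, and M. Niepert. Ordered subgraph aggregation networks. *NeurIPS*, 2022. arXiv:2206.11168.

S. Raßmann, G. Schindling, and P. Schweitzer. Finite variable counting logics with restricted requantification. arXiv:2411.06944, 2024.

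X. Wang, P. Li, and M. Zhang. Improving graph neural networks on multi-node tasks with the labeling trick. *JMLR*, 26, 2025.

K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

B. Zhang, G. Feng, Y. Du, D. He, and L. Wang. A complete expressiveness hierarchy for subgraph GNNs via subgraph Weisfeiler-Lehman tests. *ICML*, 2023.

B. Zhang, J. Gai, Y. Du, Q. Ye, D. He, and L. Wang. Beyond Weisfeiler-Lehman: A quantitative framework for GNN expressiveness. *ICLR*, 2024. arXiv:2401.08514.

C. Zhou, X. Wang, and M. Zhang. From relational pooling to subgraph GNNs: A universal framework for more expressive graph neural networks. *ICML*, 2023. arXiv:2305.04963.

## A Separation results: Omitted proofs

Both lower bounds come from one construction.

**Proposition 5.** *Let $\lambda$ be the concatenation of patterns $\lambda^1,\dots,\lambda^J$ of sizes $t_1,\dots,t_J\ge2$. There are graphs $G,H$ with the following properties.*

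*(a) The vertex-subgraph $\lambda$-OSWL distinguishes $G$ and $H$.*

*(b) If $\mu$-OSWL distinguishes $G$ and $H$, then there are disjoint sets $I_1,\dots,I_J$ of positions of $\mu$ such that, for each $g$, either $|I_g|>t_g$, or $|I_g|=t_g$ and the pattern of the tags on $I_g$ refines $\lambda^g$.*

### A.1 Construction of $G$ and $H$

**The base multigraph** The multigraph $K$ has one *block* for each $g\in[J]$. Block $g$ has nodes $F,F',M$, and nodes $E_i,P_i,P'_i$ for $i\in[t_g]$. It has the edge $FF'$ and, for each $i$,

- two parallel edges $E_iP_i$ and two parallel edges $E_iP'_i$, which we call *digons*;
- the edges $P_iF$, $P'_iF'$, and $E_iM$.

Consecutive blocks are joined by the edges $F'_gF_{g+1}$ and $M_gF'_{g+1}$. Each block is 2-connected because $t_g\ge2$, and hence so is $K$. Deleting all nodes $E_i$ leaves a forest.

**The equations** Each edge of $K$ is a variable over $\mathbb F_2$. Each node $N$ of the form $F$ or $F'$ has a further variable $y_N$. The equation of a node says that its incident edges, together with $y_N$ if present, sum to zero.

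Let $N\in\{F_g,F'_g\}$, and let $\mathcal P$ be any partition of $[t_g]$ with part sizes $\lambda^g$. We add a variable $z_{N,\mathcal P,ij}$ for every unordered pair $i,j$ separated by $\mathcal P$, and the equation
$$y_N+\sum_{ij}z_{N,\mathcal P,ij}=0.$$

**The graphs** In $G$, each variable $x$ gives two adjacent vertices $x^0,x^1$. Each equation gives a *cloud* with one vertex per solution $\alpha$, adjacent to $x^{\alpha(x)}$ for each variable $x$ of the equation. A vertex $h_i$ is joined to the whole cloud of $E_i$.

For each variable $z=z_{N,\mathcal P,ij}$, each $\beta\in\mathbb F_2$, and each $l\in\{i,j\}$, add new vertices $p_l^\beta,q_l^\beta$. Join both to $h_l$, and join $p_l^\beta$ to $z^\beta$. Finally, add the edges
$$p_i^0q_i^0,\qquad p_j^0q_j^0,\qquad p_i^1q_j^1,\qquad p_j^1q_i^1 .$$
The label of a vertex records its role and block. It does not record $i$, $j$, $l$, $\mathcal P$, $\alpha$, or the superscript.

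Let $G_N$ be built in the same way, with right-hand side 1 at the node $N$. Let $H=G_N$ for some fixed $N$.

**Fibers, flips, and switches** The *detector* at $N$ consists of all vertices arising from $y_N$, the variables $z_{N,\mathcal P,ij}$, and the equations indexed by $(N,\mathcal P)$, including the $p$- and $q$-vertices. A *fiber* is a detector, a set $\{h_i\}$, the cloud of a node of $K$, or the vertex pair of an edge of $K$.

*Flipping* $x$ exchanges $x^0$ and $x^1$ and adds 1 to $\alpha(x)$ in all clouds. For a $z$-variable, it also exchanges the superscripts of its $p$- and $q$-vertices. Flipping the edges of a path from $N$ to $N'$ is a fiber-preserving isomorphism $G_N\to G_{N'}$.

A *switch* replaces edges $ab,a'b'$ by the non-edges $ab',a'b$, where $a,a'$ have the same stable color and so do $b,b'$. It preserves the multiset of stable colors around every vertex. By induction on the iterations, it changes no color.

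### A.2 Proofs

*Proof of Proposition 5(a).* In $G$, mark the zero solution in every cloud $E_i$, using the tags of $\lambda^g$ in block $g$. Suppose that a marking of $H$ has the same histogram. Looking at the vertices $h_i$, we see that it also has one mark in each cloud $E_i$, with pattern $\lambda^g$ in block $g$. Call the tag of this mark the tag of $h_i$.

In both graphs, *select* vertices $x^\beta$ by applying the following rules exhaustively.

1. Select $x^\beta$ if it has a marked neighbor.
2. Select $z^0_{N,\mathcal P,ij}$ if $h_i$ and $h_j$ have different tags.
3. Select $x^\beta$ if it has a neighbor in a cloud all of whose other variable neighbors are selected.

Being selected depends only on the stable color. For rule 2, this holds because the two $p$-neighbors of $z^\beta$ see different tags, and each sees the same tag as its $q$-neighbor exactly when $\beta=0$.

In $G$, only vertices $x^0$ are selected. So no two selected vertices are adjacent in $G$, and hence none are in $H$. The selected vertices of $H$ therefore form a partial assignment. By rule 3, an equation with at most one unassigned variable is fully assigned and satisfied.

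Rule 1 assigns all edges at the nodes $E_i$. Rule 2, for the partition $\mathcal P$ given by the tags, forces $y_N=0$ for every $N$. The remaining edges form a forest, so they are assigned starting from the leaves. Summing all node equations of $H$ now gives $0=1$. ∎

*Proof of Proposition 5(b).* Suppose that no such sets exist. Fix a vertex $v$. Choose a node $N_v$ whose cloud does not contain $v$, with the choice depending only on the fiber of $v$. We show that
$$P_\mu(G,v)=P_\mu(G_{N_v},v).$$
This suffices: choosing one fiber-preserving isomorphism $G_{N_v}\to H$ per fiber then gives a bijection $V(G)\to V(H)$ that preserves $P_\mu$.

Group the tuples by the sequence of fibers containing their entries. For each group, we construct a graph $G'$ on $V(G)$ and a node $N$, whose cloud does not contain $v$, such that

- for every tuple in the group, $G'$ arises from $G$ by switches;
- there is a fiber-preserving isomorphism $G'\to G_N$ fixing $v$.

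Since $K$ is 2-connected, some path from $N$ to $N_v$ avoids the fiber of $v$. Composing with the flips along this path gives a bijection between the group and its counterpart in $G_{N_v}$ that preserves the type of $v$, as required.

Let $I_g$ be the set of positions whose entries lie in block $g$, where pairs of edges between blocks belong to no block. Some $g$ violates the condition in (b), and in particular $|I_g|\le t_g$. We work in this block. Its $i$th *lock* consists of the clouds of $E_i,P_i,P'_i$ and the pairs of the two digons.

*Case 1: not every cloud $E_i$ contains exactly one mark.* Either some lock has no mark, or each lock has exactly one and one of these marks lies outside its cloud $E_i$. In both cases, some digon $\{x,x'\}$ and the clouds at its two ends are unmarked. Flipping $x$ and $x'$ is then an automorphism of the marked graph.

Let $N$ be an end of this digon whose cloud does not contain $v$. Obtain $G'$ by joining each vertex $\alpha$ of that cloud to $x^{\alpha(x)+1}$ instead of $x^{\alpha(x)}$. Pairing each $\alpha$ with its image under the automorphism shows that this is a set of switches. Changing $\alpha(x)$ in this one cloud is an isomorphism $G'\to G_N$.

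*Case 2: every cloud $E_i$ contains exactly one mark $\alpha_i$.* Then the block has no other marks, and their pattern does not refine $\lambda^g$. So every $\mathcal P$ separates two indices $i,j$ with the same tag.

For such $i,j$, the vertices $h_i,h_j$ have the same stable color. To see this, identify the five edges at $E_i$ with those at $E_j$, and put $\gamma=\alpha_i+\alpha_j$. Exchange the indices $i,j$ throughout the block. Then, for both $l\in\{i,j\}$, flip

- the edges at $E_l$ on which $\gamma$ is 1;
- the edge $P_lF$, if exactly one edge of the digon $E_lP_l$ was flipped;
- the edge $P'_lF'$, if exactly one edge of the digon $E_lP'_l$ was flipped.

Every node meets an even number of flipped edges. We thus get an automorphism that exchanges the two marks, fixes all other marks, and exchanges $h_i$ and $h_j$. By induction on the iterations, $p_i^\beta$ and $p_j^\beta$ then have equal colors, as do $q_i^\beta$ and $q_j^\beta$, in every gadget for the pair $ij$.

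Choose $N\in\{F,F'\}$ so that neither its cloud nor its detector contains $v$. For each $\mathcal P$, choose one pair $ij$ as above, and switch the $p$–$q$ edges of $z_{N,\mathcal P,ij}$ for both values of $\beta$. Call the result $G'$. Flipping the chosen $z$-variables and $y_N$ restores these gadgets, preserves the detector equations, and changes the equation of $N$. This is the required isomorphism $G'\to G_N$. ∎

*Proof of Theorem 1.* If $\mu$ refines $\lambda$, merge tags and apply (F1). Otherwise $|\lambda|\ge2$, and Proposition 5 with $J=1$ gives a separating pair. ∎

*Proof of the lower bound in Theorem 3.* For $k\le L$, Theorem 1 gives $m(k,L)\ge k$. Otherwise, write $k=t_1+\dots+t_J$ with $J=\lfloor k/(L+1)\rfloor$ and all $t_g\ge L+1$. Take $\lambda^g=(1^{t_g})$. No pattern with at most $L$ parts refines $\lambda^g$. By Proposition 5, capturing $(1^k)$ takes at least $\sum_g(t_g+1)=k+J$ marks. ∎

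## B Simulating order: Omitted proofs

### B.1 Signed counts

Fix a finite formal linear combination $\nu$ of pointed graphs. A pattern *detects* $\nu$ if the corresponding combination of the multisets $P_\lambda(G,v)$ is nonzero. We construct a pattern $\mu$ that detects every $\nu$ detected by $(1^k)$. This gives all three versions of capturing, by taking
$$\nu=(G,v)-(H,v')\qquad\text{or}\qquad \nu=\sum_v(G,v)-\sum_{v'}(H,v').$$

A *marking* is a map $c\colon V(G)\to\mathbb N\cup\{0\}$ appended to the labels, where $0$ means unmarked. For a type $\sigma$, let $\nu(\sigma)$ be the number of markings of type $\sigma$, summed with the coefficients of $\nu$. Call $\sigma$ *detecting* if $\nu(\sigma)\neq0$. Renaming colors injectively preserves this property. So does the following operation.

**(F3)** *Let $c$ have a detecting type $\sigma$, and let $c'$ arise from $c$ by merging colors. If $c$ is constant on the stable color classes under $c'$, then the type $\sigma'$ of $c'$ is detecting.*

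Indeed, $c$ is then a function of the stable color under $c'$, and this function depends only on $\sigma$. By (F1), applying it and merging colors are inverse bijections between the markings of types $\sigma'$ and $\sigma$ on any pointed graph.

We divide the nonzero colors of a marking into *special* ones, each used on exactly one vertex, and *shared* ones. The main step is the following.

**Proposition 6.** *Let $d\ge6$ be an integer, and suppose there is a detecting type with $r\ge1$ special colors. Then, for some $e$ with $r/(12d)\le e\le r$, there is a detecting type whose nonzero colors are*

- *the old shared colors, each used at most as often as before;*
- *at most $12d$ new shared colors, used on at most $e$ vertices in total;*
- *at most $r-(1-3/d)e$ special colors.*

We prove it in Sections B.2 to B.5, with $d$ and $U=[r]$ fixed.

### B.2 Cells and terms

**Cells** A *cell of depth 0* is a pair $(\ell,a)$ of a label and an element $a\in U\cup\{0\}$. A *cell of depth $s+1$* is a real function on the cells of depth $s$ that has finitely many nonzero values. Permutations of $U$ act on cells by renaming.

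Given distinct vertices $u_1,\dots,u_r$ of a graph, each vertex $w$ has one cell of every depth. At depth 0, it records the label of $w$ and the index $a$ with $w=u_a$, or $0$ if there is none. At depth $s+1$, it maps $Y$ to the number of neighbors of $w$ with cell $Y$, plus $\frac12$ if $w$ itself has cell $Y$. These cells encode exactly the 1-WL colors. A histogram of cells of depth $s$ is also a cell of depth $s+1$.

**Colorings** A *coloring* is a vector $\omega\in\mathbb R_{>0}^U$, and we put $\omega_0=0$. It partitions $U$ by value. A *singleton of $\omega$* is an element whose value is unique. Define
$$(\ell,a)^\omega=(\ell,\omega_a),\qquad Z^\omega(y)=\sum_{Y:\,Y^\omega=y}Z(Y),$$
and write $Z\equiv_\omega Z'$ if $Z^\omega=Z'^\omega$. For cells of vertices, this is equality of 1-WL colors when each $u_a$ is marked with $\omega_a$.

The relation $\equiv_\omega$ depends only on the partition of $\omega$, and becomes coarser when that partition does. It is preserved by permutations that map the partition to itself. If $\pi$ preserves all values of $\omega$, then $\pi Z\equiv_\omega Z$.

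**Terms** A *term* $f$ assigns a polynomial $f_Z\in\mathbb R[\omega_1,\dots,\omega_r]$ to each cell $Z$ of a given depth. At depth 0, $f_{(\ell,a)}=p_\ell(\omega_a)$ for univariate polynomials $p_\ell$. At depth $s+1$, $f_Z$ is a fixed polynomial in finitely many expressions
$$\langle Z,g\rangle=\sum_Y Z(Y)\,g_Y,$$
with $g$ a term of depth $s$.

The value $f_Z(\omega)$ depends only on $Z^\omega$. Conversely, by induction and polynomial interpolation, for fixed $\omega$ every function of $Z^\omega$ on a finite set of cells is realized by a term. In particular, $\varphi\equiv_\omega\varphi'$ if and only if $\langle\varphi,g\rangle(\omega)=\langle\varphi',g\rangle(\omega)$ for all $g$.

**Lemma 7.** *Mark each $u_a$ with $\omega_a$. Let $\varphi$ be either a histogram of cells or the cell of a vertex $w$ at positive depth. In the second case, also give $w$ an individual mark. Then $\partial_a\langle\varphi,g\rangle(\omega)$ is a function of the stable color of $u_a$, and this function does not depend on the graph.*

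*Proof.* Evaluating $g$ at all vertices gives a polynomial map $\mathbb R^{V}\to\mathbb R^{V}$, applied to the vector with entry $\omega_a$ at $u_a$ and $0$ elsewhere. By the chain rule, its Jacobian $Q$ is a sum of products of $A$ and of diagonal matrices whose entries are functions of the stable color. The derivative is the entry at $u_a$ of $Q^{\mathsf T}\mathbf 1$ in the first case, and of $Q^{\mathsf T}(A+\frac12I)\mathbf 1_w$ in the second. Since $A$ is symmetric, (F2) applies. ∎

### B.3 Cells that depend on few marks

A partition $\Pi$ of $U$ is *admissible* if each class is a singleton or has more than $10d$ elements. We call the latter classes *big*. Fix such a $\Pi$. Let $\Gamma$ be the group of permutations preserving each class, and let $\Gamma_T$ be the subgroup fixing $T$ pointwise.

A set $T$ is a *support* of $Z$ if $\Gamma_T$ fixes $Z$. Symmetric groups on two overlapping sets generate the symmetric group on their union. Hence the intersection of two supports of size at most $d$ is a support. If $Z$ has a support of size at most $d$, it therefore has a least such support, $\operatorname{supp}Z$, which lies in the big classes.

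A cell is *tame* if it has a support of size at most $d$ and, at positive depth, is nonzero only on tame cells. A coloring is *rich* if it refines $\Pi$ and takes at least $9d$ values on each big class.

**Lemma 8.** *Let $\omega$ be rich, and let $Y\equiv_\omega Y'$ be tame cells.*

*(a) We have $Y\equiv_{\omega'}Y'$ for every coloring $\omega'$ that induces the same partition as $\omega$ on $\operatorname{supp}Y\cup\operatorname{supp}Y'$.*

*(b) Suppose that $\omega$ is injective on $\operatorname{supp}Y$ and $|\operatorname{supp}Y'|\le|\operatorname{supp}Y|$. Then $Y'=\pi Y$, where $\pi$ is a product of disjoint transpositions, each exchanging an element of $\operatorname{supp}Y$ with an element of the same color.*

*Proof.* Write $\omega|T$ for a coloring that agrees with $\omega$ on $T$ and gives all other elements new, distinct values. It refines $\omega$, so it is rich. Part (a) is clear at depth 0. Assuming (a) at depth $s$, we prove (b) at depth $s$ and (a) at depth $s+1$.

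Let $|T|\le2d$ and $\eta=\omega|T$. The group $\Gamma_T$ permutes the $\equiv_\eta$-classes $[Y]$ of tame cells of depth $s$. As above, there is a least set $S(Y)\subseteq U\setminus T$ of size at most $d$ such that $\Gamma_{T\cup S(Y)}$ fixes $[Y]$. It depends only on $[Y]$ and is contained in $\operatorname{supp}Y$.

**Claim.** *Suppose that $\omega$ is injective on $S=S(Y)$, with values outside $\omega(T)$. Suppose that $Y'\equiv_\omega Y$ and that $S'=S(Y')$ has size at most $|S|$. Then $\omega(S')=\omega(S)$, and $\pi[Y']=[Y]$ for the permutation $\pi\in\Gamma_T$ that exchanges equally colored elements of $S$ and $S'$.*

Put $R=\operatorname{supp}Y\setminus(T\cup S)$ and $R'=\operatorname{supp}Y'\setminus(T\cup S')$. Applying $\Gamma_{T\cup S}$ to $Y$ and $\Gamma_{T\cup S'}$ to $Y'$ changes neither class, and so preserves $Y\equiv_\omega Y'$. By richness, we may thus assume that $R$ and $R'$ are disjoint and that $\omega$ is injective on $R\cup R'$, with values outside $\omega(T\cup S\cup S')$. The set $B=T\cup S\cup S'\cup R\cup R'$ has at most $4d$ elements.

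Suppose that some $a\in S$ has $\omega_a\notin\omega(S')$. Choose $b\notin B$ in the $\Pi$-class of $a$, and put $\theta=(a\,b)$ and $\kappa=\omega|B$. By (a), $Y\equiv_\kappa Y'$. Both $a$ and $b$ are singletons of $\kappa$, and $\theta$ fixes $Y'$. Hence
$$\theta Y\equiv_\kappa Y'\equiv_\kappa Y.$$
The colorings $\kappa$ and $\eta$ induce the same partition on $T\cup S\cup R\cup\{b\}$. By (a) again, $\theta$ fixes $[Y]$. This implies $\theta S=S$, which is false.

So $\omega(S)\subseteq\omega(S')$. By the size bound, equality holds and $\omega$ is injective on $S'$. Now $\pi Y'\equiv_\omega Y$, and both supports lie in $T\cup S\cup R\cup R'$. On this set, $\omega$ and $\eta$ induce the same partition, so (a) proves the claim.

For $T=\emptyset$, the relation $\equiv_\eta$ is equality, and the claim is (b).

Now let $Z\equiv_\omega Z'$ be tame of depth $s+1$, and take $T=\operatorname{supp}Z\cup\operatorname{supp}Z'$. The function $\psi=Z-Z'$ is $\Gamma_T$-invariant. Suppose that $\psi^\eta\ne0$. Among the classes $[Y]$ over which $\psi$ has a nonzero sum, choose one with $|S(Y)|$ largest. After applying $\Gamma_T$, we may assume that $\omega$ is injective on $S(Y)$, with values outside $\omega(T)$.

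By the claim, every $\equiv_\eta$-class with nonzero sum inside the $\equiv_\omega$-class of $Y$ is a $\Gamma_T$-image of $[Y]$. All these sums are equal, so $\psi^\omega\neq0$, a contradiction. Thus $Z\equiv_\eta Z'$. Every $\omega'$ as in (a) is refined by $\eta$, which completes the induction. ∎

The next lemma gives two situations in which a gradient separates two marks of equal color.

**Lemma 9.** *Let $\omega$ be rich, let $a\ne b$ with $\omega_a=\omega_b$, and put $\theta=(a\,b)$. For a polynomial $p$, write $Dp=(\partial_ap-\partial_bp)(\omega)$. Let $\varphi$ be a cell that is nonzero only on tame cells of depth $s$, and let $\psi=\varphi-\theta\varphi\neq0$. Then $D\langle\varphi,g\rangle\ne0$ for some term $g$ in each of the following cases.*

*(a) Among the cells with $\psi\ne0$, one of largest support has a support consisting of $a$ and singletons of $\omega$.*

*(b) The cell $\varphi$ has a support $T\ni a$, of any size, on which $\omega$ is injective, and $\omega$ takes more than $d$ values outside $\omega(T)$ on each big class.*

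*Proof.* We use induction on $s$. Call $Z$ *leading* if $\psi(Z)\ne0$ and its support is as large as possible subject to this. Suppose first that we have a leading $Z$ such that $a\in\operatorname{supp}Z$ and $\omega$ is injective on $\operatorname{supp}Z$.

There is a term $f$ with $Df_Z\ne0$. For $s=0$, take $f_{(\ell,a')}=\omega_{a'}$. For $s>0$, we have $\theta Z\neq Z$, so the induction hypothesis (b) applies to $Z$ with $T=\operatorname{supp}Z$.

Choose a term $h$ such that, for all $Y$ with $\psi(Y)\ne0$, the value $h_Y(\omega)$ is 1 if $Y\equiv_\omega Z$ and 0 otherwise. Put $g=h^2\,(f-f_Z(\omega))$. Then $Dg_Y$ is $Df_Y$ in the first case and 0 in the second. Every term satisfies $Dg_{\theta Y}=-Dg_Y$, so
$$D\langle\varphi,g\rangle=\tfrac12\sum_Y\psi(Y)\,Dg_Y=\tfrac12\sum_{Y\equiv_\omega Z}\psi(Y)\,Df_Y .$$

Each contributing $Y$ is an image of $Z$ as in Lemma 8(b). Since $\theta Y\ne Y$, its support contains exactly one of $a,b$. The cells $Y$ and $\theta Y$ contribute equally. Let $\mathcal O$ be the set of those images of $Z$ as in Lemma 8(b) whose support contains $a$. The permutations producing them fix $\omega$, $a$, and $b$. Therefore
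$$D\langle\varphi,g\rangle=Df_Z\sum_{Y\in\mathcal O}\psi(Y).\tag{1}$$

In case (a), we have $\mathcal O=\{Z\}$ and are done.

In case (b), note that $b\notin T$. We first find a leading cell whose support contains $a$ but not $b$. The support of any leading $Z$ meets $\{a,b\}$. If it contains only $b$, take $\theta Z$. If it contains both, choose $b'\notin T\cup\operatorname{supp}Z$ in their $\Pi$-class, and put $\rho=(b\,b')\in\Gamma_T$. Using $\rho\varphi=\varphi$ and $\theta\rho\theta=\rho\theta\rho$, we get
$$\psi(Z)=\psi(\rho Z)-\psi(\rho\theta Z).$$
So one of $\rho Z$ and $\rho\theta Z$ is as required.

Among these leading cells, choose $Z$ with $|\operatorname{supp}Z\cap T|$ smallest. The function $\psi$ is $\Gamma_{T\cup\{b\}}$-invariant. We may therefore assume that $\operatorname{supp}Z\setminus T$ has distinct colors outside $\omega(T)$, so that (1) applies.

For $Y\in\mathcal O$, we have $\operatorname{supp}Y\cap T\subseteq\operatorname{supp}Z\cap T$. If $\psi(Y)\neq0$, minimality gives equality. Then $Y$ is a $\Gamma_{T\cup\{b\}}$-image of $Z$, and $\psi(Y)=\psi(Z)$. Hence the sum in (1) is nonzero. ∎

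### B.4 Isolating one cell from a family

A *move* changes an admissible partition in three steps.

1. Choose a set $S$ with $|S|<d$, and make its elements singletons.
2. Split one class into at least two parts.
3. In each class of size between 2 and $10d$, split off all but one element as singletons.

The result is admissible. An element split off in step 1 or 3 is called *paid*. Elements that were already singletons keep their status.

A coloring $\omega$ is *anchored* for a partition if it refines that partition and each big class contains at least $10d$ singletons of $\omega$. It is then anchored for every coarser admissible partition. It is also rich, and stays rich when two of its values within one class are merged.

Write $\varphi\approx_\omega\varphi'$ if, for every term $g$, the polynomial $\langle\varphi-\varphi',g\rangle$ and its gradient vanish at every coloring that is constant on the classes of $\omega$. This implies $\varphi\equiv_\omega\varphi'$.

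In the next lemma, tameness, supports, and richness refer to $\Pi$.

**Lemma 10.** *Let $\Phi$ be a finite nonempty set of cells that are nonzero only on tame cells of depth $s$. There are $\varphi\in\Phi$ and a sequence of moves from $\Pi$ to a partition $\Pi'$, with group $\Gamma'$, such that the following hold.*

*(a) The cell $\varphi$ is $\Gamma'$-invariant.*

*(b) Suppose that one of the moves uses the set $S$ and separates $a$ from $b$ in step 2. Let $\omega$ be rich, with $\omega_a=\omega_b$ and with all elements of $S$ singletons. Then $D\langle\varphi,g\rangle\ne0$ for some $g$.*

*(c) Let $\omega$ be anchored for $\Pi'$, and let $\varphi'\approx_\omega\varphi$ be nonzero only on tame cells. If $\varphi'\in\Phi$, then $\varphi'=\varphi$. If $\varphi'$ is tame, then so is $\varphi$.*

*Proof.* We maintain a partition with group $\Gamma^j$ and a nonempty set $\Phi_j$, starting from $\Pi$ and $\Phi$. If all members of $\Phi_j$ are $\Gamma^j$-invariant, stop and let $\varphi$ be any of them. This gives (a).

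Otherwise, consider the $\Gamma^j$-orbits of cells on which some member of $\Phi_j$ is not constant. Choose such an orbit with the largest supports, and such a member $\varphi^*$. Big classes have more than $2d$ elements. So any two cells of the orbit are connected by transpositions in $\Gamma^j$ that each replace one element of the support by an element outside it.

Hence there are a cell $Z$ in the orbit and an element $a\in\operatorname{supp}Z$, with current class $X$, such that the following holds. Put $S=\operatorname{supp}Z\setminus\{a\}$ and $Z_b=(a\,b)Z$. Then $b\mapsto\varphi^*(Z_b)$ is not constant on $X\setminus S$.

Make the move that uses $S$ and splits $X\setminus S$ by this function. Let $\Phi_{j+1}$ consist of those $\chi\in\Phi_j$ for which $\chi(Z_b)-\varphi^*(Z_b)$ does not depend on $b\in X\setminus S$. Each move refines the partition, so the process stops.

All members of $\Phi_j$ are $\Gamma^j$-invariant on cells with larger supports than $Z$. Thus (b) follows from Lemma 9(a).

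For (c), we use the following observation.

$(*)$ *Let $\delta$ be nonzero only on tame cells, with $\delta^\omega=0$. Suppose $\delta$ is invariant under the subgroup of $\Gamma'$ that fixes a given set of at most two singletons of $\omega$ pointwise. Then $\delta=0$.*

Otherwise, take a cell $Y$ of largest support with $\delta(Y)\ne0$. By invariance, we may assume that its support consists of singletons of $\omega$. Lemma 8(b) then gives $\delta^\omega(Y^\omega)=\delta(Y)\neq0$. This proves $(*)$.

Suppose that $\varphi'\in\Phi_j$, and put $\delta=\varphi-\varphi'$. Let $b,b'\in X\setminus S$, with $X$ and $S$ taken from the next move. Merging their values in $\omega$ gives a rich coloring at which all gradients of $\langle\delta,g\rangle$ vanish. By Lemma 9(a), $\delta(Z_b)=\delta(Z_{b'})$, and so $\varphi'\in\Phi_{j+1}$. By induction, a member $\varphi'\in\Phi$ survives to the end and is $\Gamma'$-invariant. Then $(*)$ gives $\varphi'=\varphi$.

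Finally, suppose that $\varphi'$ is tame, and put $T=\operatorname{supp}\varphi'$. Let $a,b\notin T$ be singletons of $\omega$ in one class of $\Pi$, and put $\theta=(a\,b)$. Then
$$\varphi\equiv_\omega\varphi'=\theta\varphi'\equiv_\omega\theta\varphi,$$
so $\theta\varphi=\varphi$ by $(*)$. Each big class of $\Pi'$ contains a singleton of $\omega$ outside $T$. Hence these transpositions and $\Gamma'$ generate a group containing $\Gamma_T$. So $T$ supports $\varphi$, and $\varphi$ is tame. ∎

### B.5 Proof of Proposition 6

Treat the old shared colors as part of the labels, replacing $\nu$ by the sum over all their placements with the given class sizes. We consider tuples $\mathbf u=(u_a)_{a\in U}$ of distinct vertices that have no shared color.

Only finitely many marked graphs arise. Choose a depth $s^*$ at which, for all of them, the histogram $\tau$ of cells and the cell $W$ of the point determine the type. Let $\nu(\tau,W)$ be the signed number of tuples with these data. The set
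$$\mathcal T_0=\{\tau\mid\nu(\tau,W)\ne0\text{ for some }W\}$$
is nonempty. Each $\tau$ determines how often each cell of depth at most $s^*$ occurs.

**Step 1: Refining the partition.** Obtain $\Pi_0$ by applying step 3 of a move to $\{U\}$. We proceed in *phases* $t=1,2,\dots$.

Suppose that a cell that is not $\Pi_{t-1}$-tame occurs in some member of $\mathcal T_{t-1}$. Let $s_t\geq 1$ be the least depth at which this happens, and let $\Phi$ be the set of all such cells of depth $s_t$. Apply Lemma 10 to obtain $\varphi_t$ and $\Pi_t$. Let $\mathcal T_t$ consist of the members of $\mathcal T_{t-1}$ in which $\varphi_t$ occurs.

Since $\varphi_t$ is not tame, each phase makes at least one move. So after some number $p\geq0$ of phases, all cells occurring in $\mathcal T_p$ are $\Pi_p$-tame. In a last phase $p+1$, apply Lemma 10 to $\Phi=\mathcal T_p$. This gives a histogram $\tau=\varphi_{p+1}$ and a partition $\Pi_{p+1}$.

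Choose $W$ with $\nu(\tau,W)\ne0$ whose $\Pi_p$-support is largest. From each big class of $\Pi_{p+1}$, split off $10d$ paid singletons, including all elements of $\operatorname{supp}W$ in that class. Let $\omega$ be a coloring with the resulting partition. It is anchored for every $\Pi_t$.

**Step 2: Finding a detecting type.** Add further vertices $w_1,\dots,w_p$, called *probes*. They may coincide with each other or with marked vertices. Call $(\mathbf u,w_1,\dots,w_p)$ *conforming* if

- for each $t\le p$, the cell of $w_t$ at depth $s_t$ is $\approx_\omega\varphi_t$;
- the histogram $\tau'$ satisfies $\tau'\approx_\omega\tau$;
- the cell $W'$ of the point satisfies $W'\equiv_\omega W$.

All these cells refer to the marks $\mathbf u$ alone.

Suppose that a conforming choice has $\nu(\tau',W')\neq0$, so that $\tau'\in\mathcal T_0$. If $\tau'\in\mathcal T_{t-1}$, the cell of $w_t$ is nonzero only on $\Pi_{t-1}$-tame cells. By Lemma 10(c), it is not tame. It therefore belongs to the family used in phase $t$ and, again by Lemma 10(c), equals $\varphi_t$. Hence $\tau'\in\mathcal T_t$. By induction, $\tau'\in\mathcal T_p$, and Lemma 10(c) gives $\tau'=\tau$. Then Lemma 8(b) and the choice of $W$ give $W'=W$.

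The number of probe sequences that make $\mathbf u$ conforming depends only on $(\tau',W')$, and it is positive for $(\tau,W)$. So the signed number of conforming choices is a positive multiple of $\nu(\tau,W)$, and is nonzero.

Now mark each $u_a$ with $\omega_a$, and give each probe an individual mark. Conformity depends only on the type of this marking. For values of terms, this follows from (F2). For gradients, note that each $\varphi_t$ is invariant under the permutations preserving $\omega$. So the prescribed gradients are constant on the classes of $\omega$, while the actual gradients are functions of the stable colors by Lemma 7.

Each such marking arises from the same number of tuples $\mathbf u$. Hence some conforming type $\sigma$ is detecting.

**Step 3: Sharing colors.** The big classes of $\Pi_0,\dots,\Pi_p$, arranged in levels, form a forest under inclusion. A *leaf* is a big class of $\Pi_p$, or a big class of some $\Pi_{t-1}$, $t\le p$, that contains no big class of $\Pi_t$. The leaves are disjoint. Each contains at least $10d$ singletons of $\omega$, and every class in the forest contains a leaf.

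Call a phase $t\le p$ *steady* if every big class of $\Pi_{t-1}$ contains exactly one big class of $\Pi_t$. For a steady phase, let $T_t$ be the set of elements that become singletons during it. These sets are disjoint from each other and from the leaves. A steady phase is *short* if $T_t$ has fewer than $d$ unpaid elements.

In a steady phase, $T_t$ supports $\varphi_t$ with respect to $\Pi_{t-1}$. Call $a\in T_t$ *essential* if $(a\,b)\varphi_t\ne\varphi_t$ for one, equivalently every, $b$ in the big remainder of its class. The essential elements also form a support. As $\varphi_t$ is not tame, there are more than $d$ of them.

Define a coloring $\omega^0$ of $U$ as follows.

1. In each leaf, give $10d$ singletons of $\omega$ the shared colors $1,\dots,10d$.
2. In each short phase, give $d$ essential elements the shared colors $10d+1,\dots,11d$. Give all other elements of $T_t$ special colors.
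3. Give all remaining unpaid elements the shared color $11d+1$.
4. Give all remaining elements special colors.

Then $\omega$ refines $\omega^0$, and at most $12d$ shared colors are used. Let $e$ be the number of elements with a shared color. By the definition of a short phase, $e$ is at least the number of unpaid elements.

**Step 4: Recovering $\omega$.** Take a marked graph of type $\sigma$, keep the probes, and replace $\omega$ by $\omega^0$. The stable colors of the vertices $u_a$ partition $U$. Let $\omega^*$ be a coloring whose partition is the finest common coarsening of this partition and that of $\omega$. Then $\omega^*$ refines $\omega^0$.

For $t\le p+1$, the gradient of $\langle\varphi_t,g\rangle$ at $\omega^*$ is constant on the classes of $\omega$. By conformity and Lemma 7, it is also constant on the stable color classes. Therefore
$$\omega^*_a=\omega^*_b\quad\Longrightarrow\quad(\partial_a-\partial_b)\langle\varphi_t,g\rangle(\omega^*)=0\quad\text{for all }t\text{ and }g.\tag{2}$$

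We show by induction that $\omega^*$ refines $\Pi_t$. For $t=0$, either $\Pi_0=\{U\}$ or all elements but one are special. Suppose that $\omega^*$ refines $\Pi_{t-1}$. The colors from rule 1 make it rich for $\Pi_{t-1}$.

Suppose that phase $t$ is short. Then $\omega^*$ is injective on $T_t$, and on each big class it takes at least $10d$ values outside $\omega^*(T_t)$. If an essential element shared its value with another element, that element would lie in the big remainder of its class. Lemma 9(b) would then contradict (2). All other elements of $T_t$ are special. So all of $T_t$ consists of singletons, and $\omega^*$ refines $\Pi_t$.

Suppose that phase $t$ is not short, which includes $t=p+1$. An element paid in this phase is either special or colored by rule 1. In the latter case, its leaf is a class of $\Pi_{t-1}$, within which its color is unique. In both cases it is a singleton of $\omega^*$. Now follow the moves of the phase in order. Steps 1 and 3 only split off paid elements. The split in step 2 is respected by $\omega^*$, by Lemma 10(b) and (2). So again $\omega^*$ refines $\Pi_t$.

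The elements paid after phase $p+1$ are singletons of $\omega^*$ for the same reason. Thus $\omega^*$ and $\omega$ have the same partition, which means that $\omega$ is constant on the stable color classes. By (F3), the marking by $\omega^0$ and the probes has a detecting type.

Give each vertex that carries a probe its own special color, which is an injective renaming. The resulting type has at most $r-e+p$ special colors, and its shared colors are as claimed.

**Step 5: Counting.** Let $N$ be the number of classes of $\omega$ other than paid singletons. Then $N$ is at most the number of unpaid elements, so $N\le e$.

Each move increases the number of such classes. Hence there are fewer than $N$ moves, and fewer than $dN$ elements are paid in their first steps. All other paid elements come in batches of at most $10d$, and each batch leaves behind its own class counted by $N$. Therefore
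$$r\le e+11dN\le12de.$$

It remains to bound $p$.

- Each short phase gives $d$ elements a shared color, so there are at most $e/d$ short phases.
- Each other steady phase has at least $d$ unpaid elements in $T_t$, so there are at most $e/d$ of these.
- Each phase $t\le p$ that is not steady produces a leaf or a branching of the forest. There are at most $e/(10d)$ leaves, and no more branchings than leaves.

Thus $p\le3e/d$, which proves Proposition 6. ∎

### B.6 Proof of the upper bound in Theorem 3

Suppose that $(1^k)$ detects $\nu$. A type determines which entries of the tuple coincide. So there is a detecting type with at most $k$ special colors and no shared ones.

Each application of Proposition 6 multiplies the number of special colors by at most $1-1/(24d)$. Apply it $\lceil24d\ln d\rceil$ times, stopping early if no special color remains. At most $k/d$ special colors are left. There are at most
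$$q=12d\lceil24d\ln d\rceil$$
shared colors, used $a_1,\dots,a_q\geq0$ times. An application with parameter $e$ lowers the number of special colors by at least $(1-3/d)e$. Hence
$$\sum_j a_j\le K_0:=\lfloor(1+6/d)k\rfloor .$$

**Encoding the remaining special colors** Suppose that $r$ special colors remain. Apply Proposition 6 with parameter 6 until none remain. The $j$th application creates at most 72 colors, on at most $r(143/144)^{j-1}$ vertices. Represent them by the multiplicities $72(j-1)+1,\dots,72j$ of a single tag $0$. This takes at most $c_0r$ marks, where $c_0=72\cdot144^2$.

We claim that every pattern $(b_0,b_1,\dots,b_q)$ with $b_0\ge2c_0r+1$ and $b_j\ge a_j$ detects $\nu$. Here and below, zero parts are omitted.

Give one more vertex $z$ an individual mark. Summing over $z$ multiplies the signed count by the number of vertices, which the type determines. So some resulting type is detecting. Outside $z$, represent the first $q$ shared colors by the tags $1,\dots,q$, and the others by multiplicities of tag $0$. Place all unused marks on $z$.

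The vertex $z$ is recognizable, since it alone carries tag $0$ more than $c_0r$ times. So this is an injective renaming. Each marking of the resulting type comes from the same positive number of tuples, which proves the claim.

Skipping the applications with parameter $d$, so that $q=0$ and $r\le k$, already gives
$$m(k,1)\le2c_0k+1.\tag{3}$$

**One pattern for all graphs** The numbers $a_j$ depend on $\nu$, so we need one pattern that accommodates all of them. Put
$$K_{i+1}=K_i-\lceil K_i/q\rceil,\qquad t=\lceil q\ln(2qd)\rceil .$$
Then $K_t\le K_0(1-1/q)^t\le k/(qd)$. Let $\mu$ consist of

- the parts $\lceil K_i/q\rceil$ for $0\le i<t$;
- $q$ parts equal to $K_t$;
- one part $b_0=\lceil2c_0k/d\rceil+1$.

Given the $a_j$, increase them until they sum to $K_0$, and regard them as demands. For $i=0,\dots,t-1$, assign the part $\lceil K_i/q\rceil$ to an index with the largest remaining demand. The remaining demands sum to $K_i$, so this part does not exceed that demand. At the end, add one part $K_t$ to each index.

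This shows that $\mu$ refines a pattern $(b_0,\dots,b_q)$ with $b_j\ge a_j$. By (F1), $\mu$ detects $\nu$. Since $\mu$ depends only on $k$ and $d$, it captures $(1^k)$. It has at most $t+q+1=O(d^2\log^2d)$ parts, and
$$|\mu|\le k+(2c_0+7)\frac kd+2 .$$

If $k\le L$, then $m(k,L)=k$. If $L$ is below a suitable absolute constant, the bound follows from (3). Otherwise, choose $d=\lfloor c_1\sqrt L/\log L\rfloor\ge6$, with a constant $c_1>0$ small enough that $\mu$ has at most $L$ parts. Since $d\le L<k$, we obtain
$$m(k,L)\le k+(2c_0+9)\frac kd\le k+Ck\,\frac{\log(2L)}{\sqrt L}.\qquad∎$$
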